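# A short proof for inverse min-max network problems with bounded changes under weighted $l_1$ and $l_\infty$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Zhang (2007) proved that the inverse min-max spanning tree problem and the inverse maximum capacity path problem, with bounds on the changes and positive unit costs, are solvable in strongly polynomial time under the weighted $l_1$ and $l_\infty$ norms. We derive all four results from one elementary lemma. The $l_1$ case reduces to minimizing an affine function on an interval. In the $l_\infty$ case, the optimal cost is the value of a single bottleneck problem with explicit edge weights. This gives an $O(mn)$ algorithm for a connected graph with $n$ nodes and $m$ edges, with no search over a parameter.

**Keywords** Inverse optimization · Min-max spanning tree · Maximum capacity path · Bound constraints · Strongly polynomial algorithms

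## 1 Introduction

An inverse optimization problem asks for the cheapest change of the data that makes a prescribed solution optimal. Such questions arise when the weights of a network must be inferred from the routes used in it (Burton and Toint, 1992). Surveys are given by Heuberger (2004) and Guan et al. (2025).

For min-max objectives, C. Yang and Zhang (1998) treated the $l_1$ norm without bounds. X. Yang and Zhang (2007) allowed bounds and asymmetric costs, and solved the spanning tree and path problems under both norms. They fix the new objective value $p$, solve a cut problem, and study its optimum as a function of $p$. Under the $l_1$ norm this takes two lemmas on the range of $p$ and three on monotonicity, piecewise concavity and one-sided limits. Under the $l_\infty$ norm they compute a maximum spanning tree at each of $O(m^2)$ candidate values of $p$.

Related inverse bottleneck problems were studied by Guan and Zhang (2006, 2007) and by Deaconu and Tayyebi (2020). The partial inverse problem, in which only a forest is prescribed, was solved under the $l_1$ norm by Tayyebi and Sepasian (2020). Dong and Li (2027) solved it under the $l_\infty$ norm by binary search, in $O(mn\log(mn))$ time according to Dong et al. (2026). Except for this last paper, the full texts of the works in this paragraph were not available to us, so our detailed comparison of proofs is with Yang and Zhang (2007).

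This paper reproves Theorems 1–4 of Yang and Zhang (2007) in full, with the same numbering, and makes two simplifications. Under the $l_1$ norm we hold the cut fixed while moving $p$, which makes the five lemmas above unnecessary. Under the $l_\infty$ norm we eliminate $p$ altogether and obtain a formula for the optimal cost. In both cases the path problem follows by a change of sign.

Several ingredients are known. Blocking sets as certificates of bottleneck optimality go back to Edmonds and Fulkerson (1970). The modification in Definition 1, the capacities in Lemma 2 and the candidate values in Lemma 3 are essentially those of Yang and Zhang (2007). Xie et al. (2020) optimize a level for a fixed blocking set in a robust bottleneck problem. The feasibility test in Lemma 4 is a form of the criterion for a solution to be possibly optimal under interval weights (see Kasperski and Zieliński, 2011). We prove all that we need of these ideas.

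Section 2 treats the $l_1$ norm and Section 3 the $l_\infty$ norm, each first for trees and then for paths. Section 4 contains concluding remarks.

## 2 Inverse min-max spanning tree and maximum capacity path problems under weighted $l_1$ norm

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes and $m$ edges. Each edge $e$ has a real weight $w(e)$, bounds $b^-(e),b^+(e)\in[0,+\infty]$ on its decrease and increase, and real unit costs $c^-(e),c^+(e)>0$. Put $L=w-b^-$, $U=w+b^+$ and $[z]_+=\max\{z,0\}$. A new weight vector $x\in\mathbb R^E$ incurs on edge $e$ the cost

$$c^-(e)[w(e)-x(e)]_+ + c^+(e)[x(e)-w(e)]_+ .$$

The *$l_1$ cost* of $x$ is the sum of these numbers, and its *$l_\infty$ cost* is their maximum.

We quote only the following standard algorithms.

- **(A)** For nonnegative capacities, a minimum cut (Nagamochi and Ibaraki, 1992) and a minimum $s$-$t$ cut (Edmonds and Karp, 1972) can be found in strongly polynomial time.
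- **(B)** A spanning tree minimizing its largest weight can be found in $O(m)$ time (Camerini, 1978). An $s$-$t$ path maximizing its smallest weight can be found in $O(m+n\log n)$ time (Schrijver, 2003, p. 117).

In calls to these algorithms, $+\infty$ is replaced by one plus the sum of the finite values. Running times count arithmetic operations and comparisons. For rational data, the explicit formulas below produce numbers of polynomial size.

### 2.1 Inverse min-max spanning tree problem with a fixed level

Let $\mathcal F$ be the family of spanning trees of $G$, and let $F^*\in\mathcal F$ be given. For any vector $x$ on $E$, write $x(F)=\max_{e\in F}x(e)$. Call $x\in\mathbb R^E$ *feasible* if

$$L\le x\le U\qquad\text{and}\qquad x(F^*)\le x(F)\quad\text{for all }F\in\mathcal F .$$

The inverse problem is to find a feasible vector of minimum cost, or to report that no feasible vector exists.

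A set $K\subseteq E$ is *blocking* if it meets every member of $\mathcal F$. For spanning trees this says that deleting $K$ disconnects $G$, that is, $K$ contains a cut. We use this description only in Lemma 2. Lemmas 1, 3 and 4 hold for any family of nonempty subsets of $E$.

*Definition 1.* A pair $(p,K)$, consisting of a real *level* $p$ and a blocking set $K$, is *admissible* if

$$L(F^*)\le p\le U(f)\qquad\text{for all }f\in K. \tag{1}$$

The vector $w_{p,K}$ is obtained from $w$ by lowering to $p$ each $e\in F^*$ with $w(e)>p$, and raising to $p$ each $f\in K$ with $w(f)<p$.

No edge is both lowered and raised, even when $F^*$ and $K$ intersect.

**Lemma 1.** *If $(p,K)$ is admissible, then $w_{p,K}$ is feasible. Conversely, for every feasible $x$ there is an admissible pair $(p,K)$ such that $w_{p,K}$ costs no more than $x$ on any edge.*

**Proof:** By (1), $w_{p,K}$ respects the bounds. It is at most $p$ on $F^*$ and at least $p$ on $K$. Every $F\in\mathcal F$ meets $K$, so $w_{p,K}(F)\ge p\ge w_{p,K}(F^*)$.

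Given a feasible $x$, take $p=x(F^*)$ and $K=\{f\mid x(f)\ge p\}$. The set $K$ is blocking because $x(F)\ge p$ for all $F\in\mathcal F$, and (1) follows from $L\le x\le U$. A lowered edge has $x(e)\le p<w(e)$, and a raised edge has $w(f)<p\le x(f)$. Thus $x$ moves each changed edge at least as far in the same direction. □

It therefore suffices to minimize, over admissible pairs, the $l_1$ cost of $w_{p,K}$:

$$\phi(p,K)=\sum_{e\in F^*}c^-(e)[w(e)-p]_+ +\sum_{f\in K}c^+(f)[p-w(f)]_+ . \tag{2}$$

**Lemma 2.** *For a given $p\ge L(F^*)$, one minimum cut computation finds an admissible pair $(p,K)$ minimizing $\phi(p,K)$, or shows that no pair with level $p$ is admissible.*

**Proof:** Give edge $f$ the capacity $c^+(f)[p-w(f)]_+$ if $p\le U(f)$, and $+\infty$ otherwise. A blocking set $K$ satisfies (1) exactly when its capacity is finite. That capacity is then the second sum in (2), and the first sum does not depend on $K$. The blocking sets are the supersets of cuts and the capacities are nonnegative, so a minimum cut is a blocking set of minimum capacity. □

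### 2.2 General inverse min-max spanning tree problem

Let $Q$ be the set of finite numbers among $L(F^*)$ and the values $w(e),U(e)$ for $e\in E$. Then $1\le|Q|\le 2m+1$.

**Lemma 3.** *For every admissible pair $(p,K)$ there is a $q\in Q$ such that $(q,K)$ is admissible and $\phi(q,K)\le\phi(p,K)$.*

**Proof:** Assume $p\notin Q$, and let $I$ be the closure of the component of $\mathbb R\setminus Q$ that contains $p$. No bound in (1) and no weight $w(e)$ lies in the interior of $I$. Hence (1) holds at every level in $I$, and $\phi(\cdot,K)$ is affine on $I$. A nonnegative affine function on a closed segment or half-line attains its minimum at an endpoint. Take this endpoint as $q$. □

Apply Lemma 2 at each $q\in Q$ with $q\ge L(F^*)$, and keep the cheapest pair $(q,K)$ found. By Lemmas 1 and 3, $w_{q,K}$ is optimal, and if no pair is found the problem is infeasible. Together with (A), this proves the following.

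**Theorem 1.** *Under the weighted $l_1$ norm, the inverse min-max spanning tree problem with bounds is solved by at most $2m+1$ minimum cut computations and $O(m^2)$ further operations, hence in strongly polynomial time.*

### 2.3 Inverse maximum capacity path problem

Fix distinct nodes $s,t$ and an $s$-$t$ path $P^*$. We now seek a cheapest $x$ with $L\le x\le U$ for which $P^*$ maximizes the capacity $\min_{e\in P}x(e)$ over all $s$-$t$ paths $P$. Make the substitution

$$(w,\,x,\,b^-,\,b^+,\,c^-,\,c^+)\longmapsto(-w,\,-x,\,b^+,\,b^-,\,c^+,\,c^-). \tag{3}$$

It preserves the bound constraints and the cost on every edge, and it turns max-min into min-max. We obtain the problem of Section 2.1, with $\mathcal F$ the family of $s$-$t$ paths and $F^*=P^*$.

A set is now blocking exactly when its deletion separates $t$ from $s$, that is, when it contains an $s$-$t$ cut. So Lemma 2 holds with "$s$-$t$ cut" in place of "cut", and the algorithm of Section 2.2 applies.

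**Theorem 2.** *Under the weighted $l_1$ norm, the inverse maximum capacity path problem with bounds is solved by at most $2m+1$ minimum $s$-$t$ cut computations and $O(m^2)$ further operations, hence in strongly polynomial time.*

## 3 Inverse min-max spanning tree and maximum capacity path problems under weighted $l_\infty$ norm

Under the $l_\infty$ norm, a budget merely tightens the bounds on each edge. We can therefore apply Lemma 1 with the tightened bounds and solve the resulting inequalities for the budget.

### 3.1 Inverse min-max spanning tree problem

For a real $\lambda\ge0$, put

$$L_\lambda(e)=\max\Big\{L(e),\,w(e)-\frac{\lambda}{c^-(e)}\Big\},\qquad U_\lambda(e)=\min\Big\{U(e),\,w(e)+\frac{\lambda}{c^+(e)}\Big\}.$$

Then $L_\lambda\le w\le U_\lambda$. A vector $x$ respects the original bounds and has $l_\infty$ cost at most $\lambda$ exactly when $L_\lambda\le x\le U_\lambda$.

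For $f\in E$, define $d(f)=+\infty$ if $U(f)<L(F^*)$, and otherwise

$$d(f)=\max_{e\in F^*}\,\max\left\{0,\ \ c^+(f)\big(L(e)-w(f)\big),\ \ c^-(e)\big(w(e)-U(f)\big),\ \ \frac{w(e)-w(f)}{1/c^-(e)+1/c^+(f)}\right\}. \tag{4}$$

Informally, $d(f)$ is the least budget that lets $f$ be at least as heavy as every edge of $F^*$.

**Lemma 4.** *Let*

$$\lambda^*=\max_{F\in\mathcal F}\,\min_{f\in F}\,d(f). \tag{5}$$

*If $\lambda^*=+\infty$, no vector is feasible. Otherwise the minimum $l_\infty$ cost is $\lambda^*$, and it is attained by $w_{p,K}$ with $p=L_{\lambda^*}(F^*)$ and $K=\{f\mid d(f)\le\lambda^*\}$.*

**Proof:** Fix a real $\lambda\ge0$ and let $K_\lambda=\{f\mid L_\lambda(F^*)\le U_\lambda(f)\}$. Apply Lemma 1 with the bounds $L_\lambda,U_\lambda$. By (1), any pair $(p,K)$ admissible for these bounds has $K\subseteq K_\lambda$. Conversely, if $K_\lambda$ is blocking, then $(L_\lambda(F^*),K_\lambda)$ is such a pair. Hence a feasible vector of cost at most $\lambda$ exists if and only if $K_\lambda$ is blocking, and this pair then supplies one.

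An edge $f$ belongs to $K_\lambda$ exactly when, for every $e\in F^*$, each of the two terms defining $L_\lambda(e)$ is at most each of the two terms defining $U_\lambda(f)$. One of these four inequalities is $L(e)\le U(f)$. The other three, solved for $\lambda$, say that $\lambda$ is at least the last three terms in (4). Thus $K_\lambda=\{f\mid d(f)\le\lambda\}$. This set meets every $F\in\mathcal F$ if and only if $\lambda\ge\lambda^*$. □

Since $|F^*|<n$, all values $d(f)$ can be computed in $O(mn)$ time. A tree attaining (5) is a min-max spanning tree for the weights $-d$, so it can be found by (B). Writing down $w_{p,K}$ takes $O(m)$ further operations.

**Theorem 3.** *Under the weighted $l_\infty$ norm, the inverse min-max spanning tree problem with bounds is solved in strongly polynomial time $O(mn)$, using one min-max spanning tree computation.*

*Remark 1.* If $c^-=c^+=1$, the maximum over $e$ in (4) depends only on $L(F^*)$ and $w(F^*)$, so the running time drops to $O(m)$. If in addition there are no bounds, then $d(f)=\frac12[w(F^*)-w(f)]_+$ and $\lambda^*=\frac12\big(w(F^*)-\min_{F\in\mathcal F}w(F)\big)$. This recovers the value in Remark 3 of Yang and Zhang (2007).

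*Remark 2.* The proofs never use that $F^*$ is spanning. A nonempty forest $F^*$ lies in some min-max spanning tree under $x$ if and only if $x(F^*)\le x(T)$ for every spanning tree $T$. Necessity is immediate. For sufficiency, extend $F^*$ to a spanning tree using edges of a min-max spanning tree. Hence Theorems 1 and 3 also hold for the partial inverse problem with the same bounds and costs.

### 3.2 Inverse maximum capacity path problem

Apply the substitution (3), let $\mathcal F$ be the family of $s$-$t$ paths and $F^*=P^*$, and compute $d$ from the substituted data in $O(mn)$ time. Now (5) is the maximum capacity of an $s$-$t$ path under the capacities $d$, which is found by (B). Lemma 4 either shows infeasibility or gives an optimal vector, whose negative solves the original problem.

**Theorem 4.** *Under the weighted $l_\infty$ norm, the inverse maximum capacity path problem with bounds is solved in strongly polynomial time $O(mn)$, using one maximum capacity path computation.*

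## 4 Concluding remarks

The arguments apply to any family $\mathcal F$ of nonempty subsets of an $m$-element set, with a prescribed $F^*\in\mathcal F$. Under the weighted $l_1$ norm they require at most $2m+1$ computations of a minimum-capacity blocking set. For trees and paths this is the same count as in Yang and Zhang (2007), so the gain lies in the proof. Under the weighted $l_\infty$ norm they require $O(m|F^*|)$ operations and one min-max problem over $\mathcal F$ itself. That inverse problem is therefore strongly polynomial whenever the forward problem is.
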